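# Market Equilibrium in HySIM: A Short Proof and a Corrected Case Test

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the hybrid spectrum and information market (HySIM) of Luo, Gao, and Huang, users with uniformly distributed valuations choose among three strictly ranked services, subject to congestion and a concave positive externality. The main theorem of that work asserts that, under a slope condition on the positive externality, the market equilibrium is unique and takes one of two forms. We show by counterexamples that the printed statement needs two corrections. The slope condition cannot be imposed at just one arbitrary market state, and the test that selects between the two forms must be changed. With the condition imposed at all states, we prove the corrected theorem for all non-negative prices. The proof uses one identity for the marginal user, the intermediate value theorem, and one tangent-line inequality. It requires neither convexity nor differentiability of the congestion function.

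## I. Introduction

### A. Background

A user of a TV white space network may share unlicensed channels for free, pay a database for information that improves this shared access, or lease a licensed channel. Luo, Gao, and Huang [1] modeled these choices as a hybrid market, which they developed further in [2]. Shared channels deteriorate as they attract users, whereas the information improves as it attracts buyers. Theorem 1 of [1] describes the resulting equilibrium, and it supplies the demand functions for the pricing and bargaining analysis of that paper.

The proof in [1] is an outline: substitute the two candidate solutions into the users' update rule and check that they are stationary. Existence and uniqueness are stated separately, and details are deferred to a technical report. We have not examined that report or the corresponding statements and proofs in [2]. Our comparisons and corrections therefore refer to the arXiv text of [1].

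Related uniqueness arguments are of two kinds: *contraction* and *direct comparison*.

The first kind appears in the work of Ren, Park, and van der Schaar [3], the closest precursor of the theorem. For a duopoly with one congested provider, they obtain the same two-case form of equilibrium [3, Proposition 4]. They also show that their update rule is a contraction in the maximum norm, under a slope condition of the same shape imposed at all market shares [3, Theorem 2]. This argument does not transfer to HySIM, whose update rule can fail to be a contraction in every norm (Section IV-B).

The second kind compares two hypothetical equilibria. Bhattacharya and Makiranta [4] use it for general choice models with congestion, and obtain existence from Brouwer's theorem. They assume that an option gaining users never improves relative to one losing users. The positive externality in HySIM violates this assumption. We also compare two equilibria, but we bound the size of the positive feedback.

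### B. Contributions

Our argument rests on one observation. At an equilibrium, the surplus that the marginal white space user obtains from the information equals the information's market share times its value. This remains true when nobody buys the information. Hence existence and uniqueness can be proved without separating the two forms of equilibrium or the boundary cases.

Under the model assumptions of Section II, the contributions are as follows.

- *Elementary Proof:* We reduce the equilibrium problem to one scalar equation, which has a solution by the intermediate value theorem. Under the slope condition, uniqueness follows by subtracting the equations of two equilibria. No result of [1]–[4] is used.
- *Complete Characterization:* When the slope condition holds at all states, we determine the equilibrium for every non-negative price pair. For given prices, the condition is needed only at the equilibrium with the fewest information buyers.
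- *Necessary Corrections:* The theorem of [1] is false if read literally. We give two counterexamples and identify the prices at which its case test wrongly predicts that no information is sold.

## II. System Model

### A. Services and Users

We recall the model of [1]. There is a unit mass of users, with types $\theta$ uniformly distributed on $[0,1]$. Given prices $\pi_L,\pi_A\ge 0$, a type-$\theta$ user receives the payoff

$$
\theta B,\qquad \theta A-\pi_A,\qquad \text{or}\qquad \theta L-\pi_L
$$

from the *basic*, *advanced*, or *leasing* service, respectively. The first two services use the white spaces.

Let $\eta_L$ and $\eta_A$ be the market shares of the leasing and advanced services. A *state* is a point of

$$
\Omega=\{(\eta_L,\eta_A):\ \eta_L,\eta_A\ge0,\ \eta_L+\eta_A\le1\}.
$$

### B. Network Externalities

The utility $L$ is constant, while

$$
B=f(1-\eta_L),\qquad A=B+g(\eta_A).
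$$

Here $f$ describes congestion and $g$ is the value of the information. We assume the following throughout.

**Assumption 1.** *The function $f$ is continuous and non-increasing on $[0,1]$.*

**Assumption 2.** *The function $g$ is differentiable, non-decreasing, and concave on $[0,1]$.*

**Assumption 3.** *At every state, $L>A>B$.*

All three are assumed in [1, Section II-C]. That paper also requires, among other things, that $f$ be convex and continuously differentiable.

### C. Market Equilibrium

The types indifferent between two services are

$$
\theta_{LB}=\frac{\pi_L}{L-B},\qquad
\theta_{AB}=\frac{\pi_A}{A-B},\qquad
\theta_{LA}=\frac{\pi_L-\pi_A}{L-A}.
$$

Ties therefore have measure zero. We write $\theta_{LB}(\eta_L)$ and $\theta_{AB}(\eta_A)$, since each depends on only one share. The *update rule* maps a state to the shares obtained when every user chooses a best service, with $A$ and $B$ evaluated at that state.

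**Definition 1 (Market Equilibrium).** *A market equilibrium is a state fixed by the update rule.*

The *slope condition* of [1] is

$$
\frac{g'(\eta_A)}{g(\eta_A)}\cdot\frac{L-B}{L-A}\le 1. \tag{1}
$$

## III. User Behavior and Market Equilibrium

We first derive equations that hold at every equilibrium, and then use them to prove existence, uniqueness, and the characterization.

It is convenient to describe a state by

$$
x=1-\eta_L,\qquad y=\eta_A,\qquad 0\le y\le x\le 1.
$$

Put $D(x)=L-f(x)$, $h(x)=xD(x)$, and $[u]^+=\max\{u,0\}$. The function $D$ is positive, continuous, and non-decreasing. Thus $h$ is a continuous, strictly increasing bijection from $[0,1]$ onto $[0,h(1)]$.

### A. The Marginal User

**Lemma 1.** *A state $(x,y)$ is a market equilibrium if and only if*

$$
y=\left[x-\frac{\pi_A}{g(y)}\right]^+ \tag{2}
$$

*and*

$$
h(x)\le \pi_L+y\,g(y),\quad\text{with equality if } x<1. \tag{3}
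$$

*Proof.* For a type-$\theta$ user, the advantage of leasing over the better white space service is

$$
G(\theta)=\theta D(x)-\pi_L-[\theta g(y)-\pi_A]^+ .
$$

This function is continuous, satisfies $G(0)\le0$, and is strictly increasing because $D(x)>g(y)$. The white space users therefore form an interval starting at $0$. It is $[0,x]$ exactly when $G(x)\le0$, with equality if $x<1$.

Among the users in $[0,x]$, those with $\theta>\pi_A/g(y)$ buy the information. Their mass is $y$ exactly when (2) holds. Finally, multiplying (2) by $g(y)$ gives

$$
[x\,g(y)-\pi_A]^+=y\,g(y).
$$

So under (2) we have $G(x)=h(x)-\pi_L-yg(y)$, and the condition on $G(x)$ is (3). ∎

For each $y\in[0,1]$, condition (3) has exactly one solution $x\in[0,1]$, namely

$$
X(y)=h^{-1}\big(\min\{\pi_L+y\,g(y),\ h(1)\}\big). \tag{4}
$$

The function $X$ is continuous and non-decreasing. In particular, an equilibrium is determined by its information share $y$.

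### B. Existence, Uniqueness, and Characterization

**Proposition 1 (Existence).** *A market equilibrium exists for all $\pi_L,\pi_A\ge0$.*

*Proof.* The function $\varphi(y)=[X(y)-\pi_A/g(y)]^+$ is continuous, and $0\le\varphi(y)\le X(y)\le1$. By the intermediate value theorem, $\varphi(y)=y$ for some $y\in[0,1]$. Then $(X(y),y)$ is a state satisfying (2) and (3). ∎

**Proposition 2 (Uniqueness).** *If a price pair has two distinct market equilibria, then (1) fails at the one with the smaller information share.*

*Proof.* Let the equilibria be $(x_1,y_1)$ and $(x_2,y_2)$, with $y_1<y_2$ and hence $x_1\le x_2$. Write

$$
g_i=g(y_i),\qquad D_1=D(x_1),\qquad \Delta y=y_2-y_1,\qquad \Delta g=g_2-g_1 .
$$

The monotonicity of $D$ and formula (4) give

$$
D_1(x_2-x_1)\le h(x_2)-h(x_1)\le y_2g_2-y_1g_1=g_1\Delta y+y_2\Delta g. \tag{5}
$$

By (2), we have $y_1\ge x_1-\pi_A/g_1$. Since $y_2>0$, we also have $y_2=x_2-\pi_A/g_2$. Subtracting,

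$$
\Delta y\le x_2-x_1+\frac{\pi_A}{g_2}\cdot\frac{\Delta g}{g_1}
= x_2-x_1+(x_2-y_2)\frac{\Delta g}{g_1}. \tag{6}
$$

Substituting (5) into (6) yields

$$
\left(1-\frac{g_1}{D_1}\right)\Delta y\le\left(\frac{y_2}{D_1}+\frac{x_2-y_2}{g_1}\right)\Delta g .
$$

Since $D_1>g_1$, the left side is positive, so $\Delta g>0$. Since also $y_2>0$, the coefficient of $\Delta g$ is strictly less than $x_2/g_1\le 1/g_1$. Concavity gives $\Delta g\le g'(y_1)\Delta y$. Therefore, at the first equilibrium,

$$
\frac{L-A}{L-B}=1-\frac{g_1}{D_1}<\frac{g'(y_1)}{g_1},
$$

which is the negation of (1). ∎

**Theorem 1 (Market Equilibrium).** *Suppose that Assumptions 1–3 hold and that (1) holds at every state. Then each price pair $\pi_L,\pi_A\ge0$ has exactly one market equilibrium. Let $\tau=\theta_{AB}(0)=\pi_A/g(0)$.*

*(a) If $\tau\ge1$, or if $\tau<1$ and $\theta_{LB}(1-\tau)\le\tau$, then the equilibrium is the unique solution in $\Omega$ of*

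$$
\eta_L=1-\min\{\theta_{LB},1\},\qquad \eta_A=0. \tag{7}
$$

*(b) Otherwise, the equilibrium has $\eta_A>0$ and is the unique solution in $\Omega$ of*

$$
\eta_L=1-\min\{\theta_{LA},1\},\qquad \eta_A=\min\{\theta_{LA},1\}-\theta_{AB}. \tag{8}
$$

*The thresholds in (7) and (8) are evaluated at $(\eta_L,\eta_A)$.*

*Proof.* Propositions 1 and 2 give existence and uniqueness.

For $y=0$, condition (3) reads $x=\min\{\theta_{LB},1\}$. Hence $(x,y)=(X(0),0)$ is the unique solution of (7). By (2), it is an equilibrium exactly when $X(0)\le\tau$. This is automatic if $\tau\ge1$. If $\tau<1$, it is equivalent by (4) to $\pi_L\le h(\tau)$, that is, to $\theta_{LB}(1-\tau)\le\tau$. This proves (a) and shows that the equilibrium has $y>0$ in case (b).

For $y>0$, equation (2) reads $y=x-\theta_{AB}$. At any state with $y=x-\theta_{AB}$, equation (2) holds and

$$
\pi_L+y\,g(y)-h(x)=(L-A)(\theta_{LA}-x),
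$$

so (3) reads $x=\min\{\theta_{LA},1\}$. Thus every equilibrium with $y>0$ solves (8), and every solution of (8) in $\Omega$ is an equilibrium. This proves (b). ∎

The fixed points of $\varphi$ form a non-empty compact set, so there is always an equilibrium with the least information share. By Proposition 2, the conclusions of Theorem 1 hold for given prices as soon as (1) holds at that one state.

## IV. Comparison and Examples

The proof is now complete. This section explains how Theorem 1 relates to the printed statement and why the differences are needed.

### A. The Original Statement

The statement in [1] differs from Theorem 1 in three ways.

1. Its uniqueness hypothesis, taken from [1, Proposition 2], asks only that (1) hold at *some* state.
2. It selects case (a) when $\theta_{LB}(0)\le\tau$, and case (b) otherwise.
3. It omits the truncations at $1$ in (7) and (8), and restricts attention to "feasible" prices, which it does not define.

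Example 1 below shows that the first of these is insufficient. The following corollary settles the other two. In particular, it recovers the printed conclusion wherever that conclusion is true under the hypotheses of Theorem 1.

**Corollary 1.** *Under the hypotheses of Theorem 1, consider the price region*

$$
\tau<1,\qquad \tau\,(L-f(\tau))<\pi_L\le\tau\,(L-f(1)). \tag{9}
$$

*Inside this region, the conclusion of [1, Theorem 1] is false. Outside it, that conclusion is true whenever the untruncated formula it selects has a solution in $\Omega$. Such a solution exists, in particular, whenever the equilibrium has $\eta_L>0$.*

*Proof.* Region (9) is the set where $\tau<1$ and $\theta_{LB}(0)\le\tau<\theta_{LB}(1-\tau)$. There [1] asserts $\eta_A=0$, whereas Theorem 1 gives $\eta_A>0$.

Since $\theta_{LB}$ is non-decreasing, the two case tests agree outside (9), except when $\theta_{LB}(0)>\tau\ge1$. In that exceptional case, [1] selects (b), and the equilibrium is $(\eta_L,\eta_A)=(0,0)$ by (7).

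A solution in $\Omega$ of an untruncated formula also solves the truncated one, because $\eta_L\ge0$. When the tests agree, it is therefore the equilibrium. The same holds in the exceptional case, since every solution of (8) in $\Omega$ is an equilibrium. Finally, if the equilibrium has $\eta_L>0$, then the exceptional case does not occur and the truncations are inactive. ∎

Region (9) is empty when $f$ is constant. The error in the original test thus comes from congestion: as users leave for licensed channels, the white spaces improve and $\theta_{LB}$ rises.

### B. Counterexamples

Both examples satisfy all the model assumptions of [1], and the leasing share is positive at each equilibrium listed.

**Example 1 (One arbitrary state is not enough).** Let

$$
L=21,\qquad f\equiv1,\qquad g(y)=1+3y,\qquad (\pi_L,\pi_A)=(16,1).
$$

At $(\eta_L,\eta_A)=(0,1)$, the left side of (1) is $\frac34\cdot\frac{20}{16}<1$. However, $h(x)=20x$, and both $(x,y)=(\frac45,0)$ and $(x,y)=(\frac56,\frac13)$ satisfy (2) and (3). The equilibrium is not unique.

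**Example 2 (The original test selects the wrong case).** Let

$$
L=14,\qquad f(x)=10(1-x),\qquad g\equiv3,\qquad (\pi_L,\pi_A)=(4,1).
$$

Condition (1) holds everywhere because $g'=0$. Since $\theta_{LB}(0)=\frac27<\frac13=\tau$, the original test predicts $\eta_A=0$. But $(x,y)=(\frac12,\frac16)$ satisfies (2) and (3), as $\frac16=\frac12-\frac13$ and $h(\frac12)=\frac92=4+\frac16\cdot3$. The unique equilibrium is therefore $(\eta_L,\eta_A)=(\frac12,\frac16)$.

Example 2 also shows why the contraction argument of [3] does not apply. In the coordinates $(\eta_L,\eta_A)$, the update rule sends $(\frac45,0)$ to $(0,\frac23)$ and $(\frac12,\frac3{10})$ to $(\frac12,\frac16)$. The difference of the images is $-\frac53$ times the difference of the two states, so the rule is not a contraction in any norm.

## V. Conclusion

We gave an elementary proof of the HySIM market equilibrium theorem for all non-negative prices, with the slope condition imposed at every state and the case test corrected. Writing the marginal user's information surplus as $\eta_A\,g(\eta_A)$ reduces both forms of equilibrium to one scalar equation, and the slope condition then emerges from a direct comparison of two solutions. Our results concern equilibria at fixed prices. Convergence of the update rule, and the pricing and bargaining layers of [1], are not addressed here.
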